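\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\nw}{\vartriangleleft}

\begin{document}

\title{Sizes Matter: Optimal Randomized Knapsack Mechanisms\\ for Two Agents Who Hide Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the selfish knapsack problem in which agents may hide items, and randomized mechanisms for it that are strategyproof in expectation. The best known two-agent mechanism, due to Feigenbaum and Johnson, is $1.522$-approximate. It is \emph{utility-based}: its expected utilities depend only on which utility pairs are attainable. We ask whether the designer gains anything by looking more closely at the items, and answer this exactly. For two agents, the optimal ratio is $\frac{5\sqrt5-9}{2}\approx1.0902$, which is the known lower bound, and a Pareto efficient mechanism attains it (we do not claim polynomial running time). Among utility-based two-agent mechanisms the optimal ratio is $\frac{2+4\sqrt2}{7}\approx1.0938$, and it is $\frac98$ if they must also be Pareto efficient. The last two upper bounds hold under every downward-closed constraint, so a lower bound of Dughmi and Ghosh is tight for two agents. Finally, we prove a knapsack lower bound of $\frac{983}{896}\approx1.0971$ for three agents. It follows that $\frac{5\sqrt5-9}{2}$ is the optimal knapsack ratio precisely when there are two agents or only one agent is manipulative.
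\end{abstract}

\section{Introduction}

In the selfish knapsack problem of Feigenbaum and Johnson \cite{FJ}, a designer fills a knapsack with items that belong to agents. The designer wants a packing of large total value, each agent cares only about the value of her own packed items, and the designer learns that an item exists only if its owner reports it. Think of two hospital departments that share an MRI machine. If the hospital always runs the most valuable schedule, a department may do better by withholding a short scan that would have fit well with the requests of its rival.

It is natural to treat this as a bargaining problem: list the utility pairs that the departments can attain, and pick a compromise. The EQUAL-UTILITY mechanism of \cite{FJ} works in this way. Sizes determine which pairs are attainable and play no further role. Since neither the agents nor the designer care about anything but utilities, this may seem to lose nothing. However, it does discard strategic information.

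\begin{example}\label{ex:intro}
We write an item as (value, size), and the capacity is $1$. Agent $1$ owns $(10,0.8)$ and $(4,0.5)$, and agent $2$ owns $(4,0.2)$ and $(6,0.3)$. There are two maximal packings, with utility pairs $(10,4)$ and $(4,10)$, so as a bargaining problem the instance is symmetric. Yet agent $1$ can eliminate the packing she likes less, and keep her favorite, by hiding her second item. Agent $2$ cannot do the same, because her favorite packing uses both of her items.
\end{example}

We ask how well a mechanism can do if it sees only the attainable utilities, and whether a mechanism that also sees the items can do better. We determine both optimal ratios, and they differ.

The problem belongs to approximate mechanism design without money \cite{PT}. Agents who hide their options were studied by Dughmi and Ghosh \cite{DG} for assignment problems and by Chen et al.\ \cite{CGL} for packing problems. For randomized knapsack mechanisms, \cite{FJ} gives a ratio of $\frac{5+4\sqrt2}{7}\approx1.522$ for two agents, a ratio of $\phi=\frac{1+\sqrt5}{2}$ when all agents but one are honest, and a lower bound of $\frac{5\sqrt5-9}{2}$ for both environments. That paper asks whether the two-agent bound can be improved, and whether additional manipulators make the problem harder. Cembrano et al.\ \cite{CKK} give a randomized $2$-approximation and a deterministic $3$-approximation for any number of agents, leaving the bounds above unchanged. Beyond knapsack, \cite{DG} proves a lower bound of $\frac{2+4\sqrt2}{7}$ using a weighted matching instance with two agents. Recently, Cembrano et al.\ \cite{CKKM} obtained a ratio of $6.018$ for $2$-exchange systems with any number of agents, and $\frac43$ for unweighted matching with two agents.

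We borrow several ideas. The monotonicity property of our utility-based mechanisms is the individual monotonicity axiom of Kalai and Smorodinsky \cite{KS}. Intersecting the Pareto frontier with a monotone curve is a classical way to satisfy it \cite{PeT}; in our main mechanism, the curve moves with the reports. Our $\frac98$-approximation is a weighted form of Chun's equal-loss solution \cite{Chun}. Discarding value as a substitute for payments appears, for example, in \cite{CGG}.

\vskip .1cm\noindent{\bf Contributions.} Table \ref{tbl} summarizes our bounds. The main result is a two-agent mechanism, VETO, that meets the lower bound of \cite{FJ}. It rests on an exchange property: given two packings, at least one agent can fit her items from both of them into a single knapsack. Together with a new three-agent lower bound, VETO answers both of the questions from \cite{FJ} mentioned above. We also give optimal utility-based mechanisms, with and without Pareto efficiency. Comparing the ratios shows that an optimal utility-based mechanism must sometimes waste value, while VETO does strictly better and wastes nothing.

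\begin{table}[t]
\centering
\caption{\small Randomized Strategyproof Mechanisms in the Understating Model}\label{tbl}
\small
\begin{tabular}{l|c|c||c}
 & Known LB & Known UB & This paper\\\hline
Knapsack, $n=2$ & $1.0902$ & $1.522$ & $\frac{5\sqrt5-9}{2}\approx1.0902$, tight\\
\quad utility-based & $1.0902$ & $1.522$ & $\frac{2+4\sqrt2}{7}\approx1.0938$, tight\\
\quad utility-based and efficient & $1.0902$ & -- & $\frac98$, tight\\
Knapsack, one manipulator & $1.0902$ & $1.618$ & $\frac{5\sqrt5-9}{2}$, tight\\
Knapsack, $n\ge3$, at least two manipulators & $1.0902$ & $2$ & LB $\frac{983}{896}\approx1.0971$\\
All downward-closed constraints, $n=2$ & $1.0938$ & -- & $\frac{2+4\sqrt2}{7}$, tight
\end{tabular}
\end{table}

Section \ref{sec:model} sets up the model. Section \ref{sec:veto} presents VETO, and Sections \ref{sec:rate} and \ref{sec:loss} present the utility-based mechanisms. Section \ref{sec:lb} contains the lower bounds, and Section \ref{sec:future} lists open problems. The appendix shows that, for knapsack, the utility-based mechanisms can be run in polynomial time at an arbitrarily small cost in the ratio.

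\section{Model}\label{sec:model}

We use the understating model of \cite{FJ}. There are $n\ge2$ agents with disjoint ground sets $G_1,\dots,G_n$. An item $e$ has value $v(e)>0$ and size $s(e)\in(0,1]$, and $v$ and $s$ extend additively to finite sets. The ground sets are \emph{unrestricted} if each contains infinitely many items of every value and size. A profile $\X=(X_1,\dots,X_n)$ consists of finite sets $X_i\subseteq G_i$. A \emph{packing} at $\X$ is a set $S\subseteq\bigcup_iX_i$ with $s(S)\le1$. We write $S_i=S\cap G_i$, and the utility of agent $i$ from $S$ is $v(S_i)$. Let $W(\X)$ be the largest value of a packing at $\X$.

A mechanism maps each reported profile $\X$ to a random packing at $\X$. We denote the resulting vector of expected utilities by $F(\X)$, and the sum of the coordinates of a vector $u$ by $|u|$. An \emph{honest} agent always reports her true set, and a \emph{manipulative} agent may report any subset of it. Agents are manipulative unless we say otherwise, and at least one always is.

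\begin{definition}
A mechanism is \emph{strategyproof} if $F_i(\X)\ge F_i(\X_{-i},R_i)$ for every $\X$, every manipulative agent $i$ and every $R_i\subseteq X_i$. It is \emph{$\rho$-approximate} if $\rho\,|F(\X)|\ge W(\X)$ for every $\X$. It is \emph{efficient} if, for every $\X$, no random packing at $\X$ has expected utilities that Pareto dominate $F(\X)$.
\end{definition}

Now let $n=2$. Let $P(\X)$ be the convex hull of the utility pairs of all packings at $\X$. Every point of this polygon is realized by a random packing, so we specify a mechanism by choosing $F(\X)\in P(\X)$. Since either agent's items can be dropped from a packing, $P(\X)$ is downward closed in $\mathbb R_+^2$. Let $a(\X)$ and $b(\X)$ be the largest first and second coordinates in $P(\X)$. Note that $a$ depends only on $X_1$, and $b$ only on $X_2$. We omit the argument $\X$ when it is clear.

Write $u\nw u'$ if $u_1<u_1'$ and $u_2>u_2'$. The \emph{frontier} of $P$ is its set of Pareto undominated points. It is a concave polygonal path, possibly a single point, and is totally ordered by $\nw$. Its first point, the \emph{top point}, has second coordinate $b$. Its last point has first coordinate $a$.

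\begin{definition}
A two-agent mechanism is \emph{utility-based} if $F(\X)$ depends only on $P(\X)$. A rule $F$ that picks a point in every downward-closed convex polygon is \emph{monotone} if, whenever $P'\subseteq P$, we have $F_1(P')\le F_1(P)$ if the polygons have the same $b$, and $F_2(P')\le F_2(P)$ if they have the same $a$.
\end{definition}

Every monotone rule gives a strategyproof utility-based mechanism. This remains true if the condition $s(S)\le1$ is replaced by membership in any fixed downward-closed family of sets.

\section{The VETO Mechanism}\label{sec:veto}

In this section we give an optimal mechanism for two agents. Let $\epsilon=\frac1{1+\phi^5}$, so that $\frac1{1-\epsilon}=1+\phi^{-5}=\frac{5\sqrt5-9}{2}$. Call $u\in P(\X)$ \emph{good} at $\X$ if $|u|\ge(1-\epsilon)W(\X)$. By concavity, the good frontier points form a nonempty closed subpath. Let $\ell(\X)$ and $r(\X)$ be its first and last points. Our task is to choose a point between them at every profile, in a strategyproof way.

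\begin{lemma}\label{lem:good}
Let $u$ be good at $\X$. Then $u_1\le r_1(\X)$. If $\ell(\X)$ is not the top point, then also $u_1\ge\ell_1(\X)$.
\end{lemma}

\begin{proof}
If $u$ lies to the left of the top point, then the top point dominates $u$. In that case the top point is good and equals $\ell(\X)$, and $u_1\le\ell_1(\X)\le r_1(\X)$. Otherwise, the frontier point with first coordinate $u_1$ is good, so $\ell_1(\X)\le u_1\le r_1(\X)$.
\end{proof}

Write $\X\preceq\X'$ if $X_1\subseteq X_1'$ and $X_2\supseteq X_2'$; informally, agent $1$ is in a stronger position at $\X'$. The next lemma says that approximation never forces the outcome to move against agent $1$, and in favor of agent $2$, as agent $1$'s position improves. It is the step that uses the knapsack constraint.

\begin{lemma}\label{lem:key}
If $\X\preceq\X'$, then $r(\X')\nw\ell(\X)$ does not hold.
\end{lemma}

\begin{proof}
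Let $\ell=\ell(\X)$ and $r=r(\X')$, and suppose that $r_1<\ell_1$ and $r_2>\ell_2$. Let $A$ and $B$ be optimal packings at $\X$ and $\X'$, with values $W$ and $W'$. Since
\[
s(A_1\cup B_1)+s(A_2\cup B_2)\le s(A)+s(B)\le2,
\]
one of the two unions has size at most $1$. Our assumptions are unchanged if we exchange the two agents and also the two profiles, so we may assume $s(A_2\cup B_2)\le1$. As $A_2\cup B_2\subseteq X_2$, this gives
\begin{equation}\label{eq:exchange}
v(A_2\cup B_2)\le b,\qquad\text{where } b=b(\X).
\end{equation}

First consider $\X$. We have $\ell_2<r_2\le b(\X')\le b$, so $\ell$ is not the top point. By Lemma \ref{lem:good}, every good point at $\X$ has first coordinate at least $\ell_1>0$. In particular $(0,b)$ is not good, so $\gamma=W-b$ exceeds $\epsilon W$. Let $x=v(A_1)$. Mixing $(0,b)$, with probability $\epsilon W/\gamma$, and the utility pair of $A$ gives total utility exactly $(1-\epsilon)W$. Hence the first coordinate $t$ of this mixture satisfies
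\[
t=x\Big(1-\frac{\epsilon W}{\gamma}\Big)\ \ge\ \ell_1\ >\ r_1\ \ge\ v(B_1),
\]
where the last inequality is Lemma \ref{lem:good} at $\X'$.

Next consider $\X'$. The set $D=A_1\cup(A_2\cap B_2)$ is a packing at $\X'$. Let $\alpha=x-v(B_1)>0$ and $\delta=W'-v(D)\ge0$. By \eqref{eq:exchange},
\begin{equation}\label{eq:sum}
\alpha+\delta+\gamma=x+v(A_2)+v(B_2)-v(A_2\cap B_2)-b\le x.
\end{equation}
Choose $B$ with probability $\frac{x-t}{\alpha}=\frac{\epsilon Wx}{\alpha\gamma}\in(0,1)$, and $D$ otherwise. Agent $1$ then gets $t>r_1$, so this lottery is not good at $\X'$. That is,
\[
\delta\Big(1-\frac{\epsilon Wx}{\alpha\gamma}\Big)>\epsilon W'\ge\epsilon(x+\delta).
\]
In particular $\delta>0$. Dividing by $\epsilon\delta$ and using $W\ge x$, we get
\[
\frac1\epsilon>1+\frac x\delta+\frac{x^2}{\alpha\gamma}\ge1+\frac1{1-2z}+\frac1{z^2},\qquad z=\frac{\alpha+\gamma}{2x}\in\big(0,\tfrac12\big),
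\]
where the second inequality uses \eqref{eq:sum} and the AM--GM inequality. The last expression is convex in $z$. Since $1-2\phi^{-2}=\phi^{-3}$, its derivative vanishes at $z=\phi^{-2}$. Its minimum is therefore $1+\phi^3+\phi^4=1+\phi^5=1/\epsilon$, a contradiction.
\end{proof}

The mechanism lets agent $1$ object to an outcome by pointing to a profile at which her position is weaker, and at which every good frontier point gives her more and her rival less.

\begin{definition}
A point $u\in\mathbb R^2$ is \emph{vetoed} at $\X$ if $u\nw\ell(\Y)$ for some profile $\Y\preceq\X$. The VETO mechanism returns the first point of the frontier of $P(\X)$ that is not vetoed at $\X$.
\end{definition}

The vetoed points form an open set, and $r(\X)$ is not vetoed by Lemma \ref{lem:key}. Thus the mechanism is well defined.

\begin{theorem}\label{thm:veto}
For two agents, VETO is strategyproof, efficient and $\frac{5\sqrt5-9}{2}$-approximate.
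\end{theorem}

\begin{proof}
Efficiency holds by definition. Taking $\Y=\X$ shows that all frontier points before $\ell(\X)$ are vetoed. Hence $F(\X)$ lies between $\ell(\X)$ and $r(\X)$, and is good. This proves the approximation ratio.

We claim that $\X\preceq\X'$ and $F(\X')\nw F(\X)$ cannot hold together. If they do, then $F_2(\X)<F_2(\X')\le b(\X')\le b(\X)$, so $F(\X)$ is not the top point. A frontier point $u$ of $P(\X)$ slightly before $F(\X)$ is then vetoed at $\X$ and satisfies $F(\X')\nw u$. Thus $F(\X')\nw u\nw\ell(\Y)$ for some $\Y\preceq\X\preceq\X'$. This makes $F(\X')$ vetoed at $\X'$, which is impossible.

Strategyproofness now follows in two cases.
\begin{enumerate}
\item Suppose agent $1$ gains by changing the true profile $\X'$ to $\X$. Then $\X\preceq\X'$ and $F_1(\X)>F_1(\X')$. Since $F(\X)\in P(\X')$, efficiency at $\X'$ gives $F_2(\X)<F_2(\X')$. This contradicts the claim.
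\item Suppose agent $2$ gains by changing the true profile $\X$ to $\X'$. Then $\X\preceq\X'$ and $F_2(\X')>F_2(\X)$. Since $F(\X')\in P(\X)$, efficiency at $\X$ gives $F_1(\X')<F_1(\X)$. This also contradicts the claim.\qedhere
\end{enumerate}
\end{proof}

By efficiency, the two agents also cannot obtain a Pareto improvement by hiding items jointly. Treating all honest agents as a single agent, we get the following.

\begin{corollary}\label{cor:one}
For any number of agents, if only one is manipulative, then there is a strategyproof, efficient and $\frac{5\sqrt5-9}{2}$-approximate mechanism.
\end{corollary}

The definition of a veto ranges over all supersets of $X_2$, but with unrestricted ground sets one hypothetical item is enough. Suppose that $u\in P(\X)$ and $u\nw\ell(\Y)$ with $\Y\preceq\X$. Then $\ell_2(\Y)<u_2\le b(\Y)$, so $\ell(\Y)$ is not the top point. Let $A$ be optimal at $\Y$, merge $A_2\setminus X_2$ into one new item $e$ with the same total size and value, and let $\Y'=(Y_1,X_2\cup\{e\})$. (Omit $e$ if there is nothing to merge.) Then $P(\Y')\subseteq P(\Y)$ and $W(\Y')=W(\Y)$, so $\ell(\Y')$ is good at $\Y$. Lemma \ref{lem:good} gives $\ell_1(\Y')\ge\ell_1(\Y)$, and then $\ell_2(\Y')\le\ell_2(\Y)$ because $\ell(\Y)$ is undominated. Hence $u\nw\ell(\Y')$. It therefore suffices to search over $Y_1\subseteq X_1$ and two real parameters, and $F(\X)$ is computable on rational inputs by quantifier elimination over the reals. We do not claim a polynomial running time.

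\section{The WORST-RATE Mechanism}\label{sec:rate}

We now turn to utility-based mechanisms. The idea is to imagine that utility can be transferred between the agents at an exchange rate $\sigma$. This replaces the frontier by a supporting line, on which we choose a compromise. Each agent then receives the least that she would get at any exchange rate.

Assume $a,b>0$, and let
\[
m=a+b,\qquad \lambda=\frac{a+\sqrt{am}}{b+\sqrt{bm}},\qquad \kappa_1=\frac1{2\lambda},\qquad \kappa_2=\frac\lambda2 .
\]
Dividing the numerator and denominator by $m$ shows that $\lambda$ is an increasing function of $a/m$. For $\sigma>0$, let $h(\sigma)=\max_{u\in P}(\sigma u_1+u_2)$. Let $\theta(\sigma)=\kappa_1\sigma$ if $\sigma\le\lambda$, and $\theta(\sigma)=1-\kappa_2/\sigma$ if $\sigma\ge\lambda$. Our compromise at rate $\sigma$ is
\begin{equation}\label{eq:Q}
Q(\sigma)=\theta(\sigma)\Big(\frac{h(\sigma)-b}{\sigma},\,b\Big)+(1-\theta(\sigma))\big(a,\,h(\sigma)-\sigma a\big).
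\end{equation}
It mixes the two points at which the line $\sigma u_1+u_2=h(\sigma)$ leaves the box $[0,a]\times[0,b]$.

\begin{definition}
The WORST-RATE mechanism returns $(a,b)$ if $ab=0$. Otherwise it returns the point $F$ with $F_i=\inf_{\sigma>0}Q_i(\sigma)$ for $i=1,2$.
\end{definition}

The point $F$ lies in the box and satisfies $\sigma F_1+F_2\le h(\sigma)$ for all $\sigma>0$. As $P$ is convex and downward closed, $F\in P$. The rule is symmetric in the agents: exchanging them replaces $\sigma,\lambda,\theta$ by $1/\sigma,1/\lambda,1-\theta$.

Let $d=\frac{3-2\sqrt2}{2}$, so that $\frac1{1-d}=\frac{2+4\sqrt2}{7}$. Since $4\kappa_1\kappa_2=1$, every real $z$ satisfies
\begin{equation}\label{eq:quad}
z(1-\kappa_1z)\le\kappa_2,\qquad z(1-\kappa_2z)\le\kappa_1 .
\end{equation}
The two left-hand sides are increasing for $z\le\lambda$ and for $z\le1/\lambda$, respectively. The analysis needs two further lemmas.

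\begin{lemma}\label{lem:kappa}
For $q\in[0,a]$ we have $\kappa_1q(1-q/a)\le d(m-q)$, and for $p\in[0,b]$ we have $\kappa_2p(1-p/b)\le d(m-p)$. Moreover, $\kappa_1a$ and $\kappa_2b$ are concave functions of $(a,b)\in(0,\infty)^2$.
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $\kappa_1$. Let $M=(\sqrt m+\sqrt b)^2$. By AM--GM,
\[
(\sqrt m+\sqrt a)(\sqrt m+\sqrt b)=m+\sqrt m(\sqrt a+\sqrt b)+\sqrt{ab}\ge(3+2\sqrt2)\sqrt{ab}=\frac{\sqrt{ab}}{2d}.
\]
Therefore
\[
\kappa_1a=\frac{\sqrt{ab}}2\cdot\frac{\sqrt m+\sqrt b}{\sqrt m+\sqrt a}\le dM .
\]
For $0<q<a$, the Cauchy--Schwarz inequality gives
\[
\frac{m-q}{q(1-q/a)}=\frac mq+\frac b{a-q}\ge\frac Ma\ge\frac{\kappa_1}d ,
\]
and the cases $q\in\{0,a\}$ are trivial.

For concavity, write $2\kappa_1a=\sqrt{M\cdot a\,g(b/a)}$, where $g(z)=1-\frac2{1+\sqrt{1+z}}$. The function $M=m+b+2\sqrt{mb}$ is concave. So is $a\,g(b/a)$, the perspective of the concave function $g$. The geometric mean of two positive concave functions is concave.
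\end{proof}

\begin{lemma}\label{lem:lines}
Let $a,b>0$ and $\sigma,\tau\in(0,1]$. If $p,q\ge0$ satisfy $q+\sigma p\le\sigma a$ and $p+\tau q\le\tau b$, then
\[
(1-\kappa_1\sigma)(q+\sigma p)+(1-\kappa_2\tau)(p+\tau q)\le p+q+d(m-p-q).
\]
\end{lemma}

\begin{proof}
Both sides are affine in $(p,q)$, so it is enough to check the vertices of the polygon of allowed pairs. If $p=0$, then $q/a\le\sigma\le1$. By \eqref{eq:quad}, the left side is at most $q+\kappa_1q(1-\sigma)\le q+\kappa_1q(1-q/a)$, and Lemma \ref{lem:kappa} applies. The case $q=0$ is symmetric.

At any other vertex both constraints are tight. Put $x=a-p$ and $y=b-q$. Then $q=\sigma x$, $p=\tau y$, $a=x+\tau y$ and $b=y+\sigma x$, and the left side minus the right side equals
\[
(\sigma\tau-d)(x+y)-\sigma^2\kappa_1a-\tau^2\kappa_2b .
\]
Fix $\sigma$, $\tau$ and $x+y$, and let $x,y\ge0$ vary, with $p,q,a,b$ given by the formulas above. By Lemma \ref{lem:kappa} the expression is convex along this segment, so it is largest at an endpoint. There $p=0$ or $q=0$, and we have already proved those cases for all $a,b>0$.
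\end{proof}

\begin{theorem}\label{thm:rate}
For two agents and any downward-closed constraint, WORST-RATE is monotone, hence strategyproof, and is $\frac{2+4\sqrt2}{7}$-approximate.
\end{theorem}

\begin{proof}
We start with monotonicity, for agent $1$. Shrink $P$ while keeping $b$ fixed. If $b=0$, or if the new $a$ is $0$, the claim is immediate. Otherwise $a$, $h(\sigma)$ and $\lambda$ weakly decrease, so $\theta(\sigma)$ weakly increases. In \eqref{eq:Q}, the first coordinates of both points weakly decrease, and weight moves to the smaller of the two. Hence $Q_1(\sigma)$ weakly decreases for every $\sigma$, and so does $F_1$.

For the ratio, we may assume $a\ge b>0$, so that $\lambda\ge1$. Let
\[
\beta(\sigma)=\sigma a+b-h(\sigma)=\min_{u\in P}\big(\sigma(a-u_1)+(b-u_2)\big).
\]
Then $Q(\sigma)=\big(a-\theta(\sigma)\beta(\sigma)/\sigma,\ b-(1-\theta(\sigma))\beta(\sigma)\big)$. The function $\beta(\sigma)$ is nondecreasing, and $\beta(\sigma)/\sigma$ is nonincreasing. So the infimum defining $F_2$ may be restricted to rates at most $\lambda$, and the one defining $F_1$ to rates at least $\lambda$.

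Fix $\sigma\in(0,\lambda]$ and $\tau\in(0,1/\lambda]$, and write $\beta=\beta(\sigma)$ and $\alpha=\tau\beta(1/\tau)$. Then $Q_1(1/\tau)+Q_2(\sigma)=m-\Delta$, where
\[
\Delta=(1-\kappa_1\sigma)\beta+(1-\kappa_2\tau)\alpha .
\]
It suffices to find a number $k\le m-W$ with $\Delta\le k+d(m-k)$, since then $m-\Delta\ge(1-d)(m-k)\ge(1-d)W$. From $(0,b),(a,0)\in P$ and $\sigma\le1/\tau$ we have
\[
\beta\le\min\{\sigma a,b\},\qquad\alpha\le\tau b,\qquad\tau\beta\le\alpha\le\beta/\sigma .
\]
Write an optimal point of $P$ as $(a-e_1,b-e_2)$. Then $e_1,e_2\ge0$, $e_1+e_2=m-W$, and
\begin{equation}\label{eq:e}
\sigma e_1+e_2\ge\beta,\qquad e_1+\tau e_2\ge\alpha .
\end{equation}
\begin{enumerate}
\item Suppose $\sigma\le1$. If $\sigma\tau<1$, let $p=\frac{\alpha-\tau\beta}{1-\sigma\tau}$ and $q=\frac{\beta-\sigma\alpha}{1-\sigma\tau}$. Adding the inequalities \eqref{eq:e} with weights $1-\tau$ and $1-\sigma$ gives $p+q\le m-W$. If $\sigma=\tau=1$, then $\alpha=\beta=m-W$, and we let $p=0$ and $q=\beta$. In both cases $p,q\ge0$, $q+\sigma p=\beta$ and $p+\tau q=\alpha$. By Lemma \ref{lem:lines}, we can take $k=p+q$.

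\item Suppose $\sigma>1$. Let $p=\beta/\sigma$ and $t=p/b\le1/\sigma$. By \eqref{eq:e}, $p\le m-W$. If $t\le1/\lambda$, then \eqref{eq:quad} and $\alpha/b\le\min\{\tau,t\}$ give
\[
\Delta\le\kappa_2p+(1-\kappa_2\alpha/b)\alpha\le\kappa_2p+(1-\kappa_2t)p=p+\kappa_2p(1-t).
\]
If $t>1/\lambda$, then $\sigma\le1/t<\lambda$, so $\sigma(1-\kappa_1\sigma)p\le b(1-\kappa_1/t)$. Using \eqref{eq:quad} twice,
\[
\Delta\le b(1-\kappa_1/t)+\kappa_1b=p+b(1-t)(1-\kappa_1/t)\le p+\kappa_2p(1-t).
\]
By Lemma \ref{lem:kappa}, in both cases we can take $k=p$.\qedhere
\end{enumerate}
\end{proof}

By the two-agent matching lower bound of \cite{DG}, no strategyproof mechanism, utility-based or not, has a better ratio for all downward-closed constraints.

\section{The WEIGHTED-LOSS Mechanism}\label{sec:loss}

WORST-RATE may return a point below the frontier. If that is unacceptable, a much simpler rule is optimal among utility-based mechanisms. It weights each agent's loss, relative to her best outcome, by the value of that outcome, and equalizes the weighted losses.

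\begin{definition}
The WEIGHTED-LOSS mechanism returns the frontier point $u$ with $a(a-u_1)=b(b-u_2)$.
\end{definition}

The difference $a(a-u_1)-b(b-u_2)$ is nonnegative at the top point, nonpositive at the last point, and strictly decreasing along the frontier. Thus $u$ exists and is unique.

\begin{theorem}\label{thm:loss}
For two agents and any downward-closed constraint, WEIGHTED-LOSS is monotone, hence strategyproof, and is efficient and $\frac98$-approximate.
\end{theorem}

\begin{proof}
Efficiency holds by definition. Let $P'\subseteq P$ have the same $b$, let $u'$ and $u$ be the chosen points, and let $a'\le a$ be the largest first coordinate in $P'$. If $u_1'>u_1$, then $u_2'<u_2$ because $u$ is undominated. Then
\[
a'(a'-u_1')<a(a-u_1)=b(b-u_2)<b(b-u_2'),
\]
a contradiction. Agent $2$ is symmetric, so the rule is monotone.

For the ratio, suppose $|u|<W$ and let $o$ be an optimal point. By symmetry, assume $o_1>u_1$. Then $u_1<a$, so $u_2<b$, so $u_1>0$. Scale the values so that $u_1=1$, and put $t=a-1>0$ and $\sigma=b-u_2>0$. The defining equation reads $b\sigma=t(1+t)$. By concavity of the frontier, $o$ lies on or below the line through $(0,b)$ and $u$. Hence
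\[
b+(1-\sigma)=|u|<W\le b+(1-\sigma)o_1 .
\]
It follows that $\sigma<1$ and $W-|u|\le(1-\sigma)t$. Let $z=\sigma(1-\sigma)\le\frac14$. Then
\[
\sigma|u|=t+t^2+z\ge4zt+2t\sqrt z\ge8zt\ge8\sigma(W-|u|),
\]
so $W\le\frac98|u|$.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

In this section the constraint is a knapsack, the ground sets are unrestricted, and items are written as (value, size). We first show that our two utility-based mechanisms are optimal in their classes. The next proof realizes the matching example of \cite{DG} inside a knapsack, along the lines of Example \ref{ex:intro}.

\begin{theorem}\label{thm:lbub}
For two agents, no strategyproof utility-based mechanism has a ratio below $\frac{2+4\sqrt2}{7}$.
\end{theorem}

\begin{proof}
Let $y=\sqrt2-1$. Give one agent $(1,0.8)$ and $(y,0.5)$, and give the other $(y,0.2)$ and $(1-y,0.3)$. The maximal packings have utility pairs $(1,y)$ and $(y,1)$, so some agent, say agent $1$, gets at most $\sqrt2/2$. Exchanging the two collections of items does not change $P$, and so does not change $F$. We may therefore assume that agent $1$ holds the first collection.

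Let her hide $(y,0.5)$. The maximal packings now give $(1,y)$ and $(0,1)$. The optimum is still $\sqrt2$, and every attainable $u$ has $|u|\le1+yu_1$. By strategyproofness, the welfare is at most $1+y/\sqrt2=(\sqrt2-\frac12)\sqrt2$. The ratio is thus at least $1/(\sqrt2-\frac12)=\frac{2+4\sqrt2}{7}$.
\end{proof}

\begin{theorem}\label{thm:lbeff}
For two agents, no strategyproof, efficient and utility-based mechanism has a ratio below $\frac98$.
\end{theorem}

\begin{proof}
Give one agent $(4,0.1)$ and $(2,0.7)$, and give the other $(6,1)$ and $(4,0.9)$. The maximal packings give $(6,0)$, $(4,4)$ and $(0,6)$. By efficiency some agent, say agent $2$, gets at least $4$. As before, we may assume that she holds the second collection.

Now give her the additional item $(3,0.2)$. She must still get at least $4$, since she could hide it. The maximal packings give $(6,3)$, $(4,4)$ and $(0,6)$, all on the line $u_1+2u_2=12$. Hence the welfare is at most $8$, while the optimum is $9$.
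\end{proof}

Finally, we show that a third agent makes the problem strictly harder for all mechanisms, even if she is honest.

\begin{theorem}\label{thm:three}
If $n\ge3$ and at least two agents are manipulative, then no strategyproof mechanism has a ratio below $\frac{983}{896}$.
\end{theorem}

\begin{proof}
Let agents $1$ and $2$ be manipulative. Agent $1$ owns $(16,1)$ and $(10,0.1)$, agent $2$ owns $(9,0.9)$ and $(4,0.2)$, agent $3$ owns $(6,0.2)$, and any other agents own nothing. Suppose the mechanism always obtains a fraction $c$ of the optimum, and let $F$ be its utility vector at this profile.

The maximal packings give $(16,0,0)$, $(10,9,0)$ and $(10,4,6)$. Each satisfies $5|u|+4u_1+u_2=144$, and the optimum is $20$. Therefore
\begin{equation}\label{eq:three}
100c+4F_1+F_2\le144 .
\end{equation}
If agent $1$ hides $(10,0.1)$, the maximal packings give $(16,0,0)$, $(0,9,0)$ and $(0,4,6)$. The optimum is $16$, and every packing has $|u|\le10+\frac38u_1$. Strategyproofness gives $F_1\ge\frac83(16c-10)$.

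If instead agent $2$ hides $(4,0.2)$, the maximal packings give $(16,0,0)$, $(10,9,0)$ and $(10,0,6)$. The optimum is $19$, and every packing has $|u|\le16+\frac13u_2$. Strategyproofness gives $F_2\ge3(19c-16)$.

Substituting both bounds into \eqref{eq:three} yields $983c\le896$.
\end{proof}

Feigenbaum and Johnson \cite{FJ} prove that, for $n\ge2$ and unrestricted ground sets, no randomized strategyproof mechanism has a ratio below $\frac{5\sqrt5-9}{2}$, even if only one agent is manipulative. Combining this with Theorem \ref{thm:veto}, Corollary \ref{cor:one} and Theorem \ref{thm:three} determines exactly when their bound is tight.

\begin{corollary}
Consider $n\ge2$ agents with unrestricted ground sets, of whom $k\ge1$ are manipulative. The optimal ratio of a randomized strategyproof knapsack mechanism equals $\frac{5\sqrt5-9}{2}$ if and only if $n=2$ or $k=1$.
\end{corollary}

\section{Future Research}\label{sec:future}

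We have not determined the optimal ratio for three or more agents, and we do not expect the constant in Theorem \ref{thm:three} to be tight. VETO uses the fact that the frontier is a path, so extending it will take a new idea. It would also be good to know whether its ratio can be approached in polynomial time. Finally, efficiency is free for two agents sharing a knapsack, and we do not know whether this persists with more agents.

\appendix
\section{APPENDIX}

As observed in \cite{FJ}, running EQUAL-UTILITY with a standard approximation scheme breaks strategyproofness. For monotone rules this can be avoided. We round each bundle in a way that depends only on that bundle. We then discard it with a small probability, so that the rounded value becomes its true expected value; a similar discarding step is used in \cite{CKKM}.

\begin{theorem}
Consider knapsack with two agents, and let $\eta\in(0,1)$. There are strategyproof mechanisms with ratios $\frac{2+4\sqrt2}{7(1-\eta)}$ and $\frac9{8(1-\eta)}$ whose output lotteries can be computed with a number of arithmetic operations polynomial in $1/\eta$ and the number of items. The first also takes two square roots. Neither mechanism is claimed to be Pareto efficient.
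\end{theorem}

\begin{proof}
For a nonempty finite $S\subseteq G_i$, let
\[
\mu(S)=\frac{\eta}{|S|}\max_{e\in S}v(e),\qquad \tilde v(S)=\mu(S)\sum_{e\in S}\Big\lfloor\frac{v(e)}{\mu(S)}\Big\rfloor ,
\]
where $|S|$ is the cardinality of $S$, and let $\tilde v(\varnothing)=0$. Then $(1-\eta)v(S)\le\tilde v(S)\le v(S)$. Let $\tilde P$ be the convex hull of the pairs $(\tilde v(S_1),\tilde v(S_2))$ over all packings $S$. It is downward closed, since either $S_i$ can be replaced by $\varnothing$.

Apply WORST-RATE or WEIGHTED-LOSS to $\tilde P$, and write the chosen point as a lottery over packings. Draw $S$ from this lottery, and keep each nonempty $S_i$ with probability $\tilde v(S_i)/v(S_i)$. The true expected utilities are then exactly the chosen point. When an agent hides items, $\tilde P$ shrinks and the other agent's largest coordinate is unchanged. Monotonicity therefore gives strategyproofness. The ratios follow because $\tilde P$ contains a point with sum at least $(1-\eta)W$.

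It remains to compute $\tilde P$. For each agent, enumerate the most valuable item and the cardinality $k$ of her bundle. These determine $\mu$, and the rounded value is an integer multiple of $\mu$ of at most $k^2/\eta$ units. The usual dynamic program, indexed by cardinality and rounded value, finds a bundle of minimum size for each such value. This gives a list of polynomial length for each agent, and $\tilde P$ is the convex hull of the pairs of listed bundles (including $\varnothing$) that fit together.

WEIGHTED-LOSS now intersects a line with the frontier. For WORST-RATE, the proof of Theorem \ref{thm:rate} expresses $F_2$ and $F_1$ as infima of piecewise quadratic functions of $\sigma\le\lambda$ and $\tau\le1/\lambda$, with at most one piece per vertex of $\tilde P$. Square roots are needed only to compute $\lambda$.
\end{proof}

\end{document}
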